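# Correlated bandits, instance by instance: The error exponent for minimizing mean-squared error online

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correlated bandit, a learner samples two of $K$ dependent arms per round and must name the arm that predicts the others with the smallest mean-squared error (MSE). Boda and Prashanth (2019) bounded the probability of error after $n$ rounds with an exponent of order $n/(K^6H_2\log K)$, where $H_2$ is the usual gap complexity. We show that the exponent is governed by an explicit complexity $\mathcal H$ that depends on the correlations as well as the gaps. For large $n$, a parameter-free algorithm attains an exponent of order $n/(\mathcal H\log K)$ on every sub-Gaussian instance, and $n/\mathcal H$ is attainable when $\mathcal H$ is known. We prove a matching local lower bound at every well-conditioned Gaussian instance, and show that the factor $\log K$ is unavoidable. In the worst case, our bound replaces $K^6$ by the optimal $K^2$. For sparse correlations and small gaps, the power of $K$ disappears.

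## 1 Introduction

Best-arm identification usually ranks arms by their means. When a sensor or a network node is chosen to stand in for a whole system, a more suitable criterion is how well it predicts the other arms. Boda and Prashanth (2019) formalized this as the *correlated bandit* problem. Arm $i$ is scored by the MSE of the best linear prediction of all arms from it,
$$\mathcal E_i=\sum_{j\ne i}\sigma_j^2(1-\rho_{ij}^2),$$
and the learner observes one pair of arms per round. For variances in $[l,1]$, their main result (Theorem 2 there) says that a successive rejects (SR) algorithm errs with probability at most
$$84K^3\exp\Big(-\frac{l^2\,(n-\binom K2)}{cK^5\,C(K)\,H_2}\Big),\qquad C(K)\asymp K\log K. \tag{1}$$
Their lower bound involves the gaps rather than their squares, and they asked for one with squared gaps.

Three difficulties arise in finding the true exponent.

(i) The pairs that contain an arm are not equally informative about its MSE, and the informative ones are unknown.

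(ii) Arms with equal gaps can have very different estimation costs. These costs must be learned without a target confidence level to calibrate against.

(iii) A lower bound at a given instance needs alternatives that are valid covariance matrices and are not much harder than that instance.

Our results are stated through the complexity
$$\mathcal H=\sum_{i=1}^K\Big(\frac{L_i^2}{\Delta_i^2}+\frac{T}{\Delta_i}\Big),\qquad L_i=\sum_{j=1}^K\sigma_j^2|\rho_{ij}|,\qquad T=\sum_{j=1}^K\sigma_j^2,$$
where the $\Delta_i$ are the MSE gaps. The contributions are as follows.

First, we give a parameter-free algorithm whose exponent is at least of order $n/(\mathcal H\log K)$ beyond an explicit budget (Theorem 2). It improves the exponent in (1) by a factor of order at least $K^4/l^2$ (Corollary 1). If $\mathcal H$ is known, the logarithm can be removed (Theorem 1).

Second, we prove that $n/\mathcal H$ is the optimal local exponent, up to constants, at each well-conditioned Gaussian instance (Theorem 3). The same holds at each Gaussian instance whose correlation matrix is bounded away from singularity and whose complexity exceeds a constant times $K^2$. So the terms in $\Delta_i^{-2}$ and in $\Delta_i^{-1}$ are both necessary.

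Third, we show that the other features of Theorem 2 are needed. The factor $\log K$ and the worst-case factor $K^2$ are optimal (Theorem 4), which answers the question on squared gaps. The budget threshold cannot be lowered by a power of $K$ (Theorem 5).

To our knowledge, (1) has remained the best fixed-budget guarantee for this problem. Ghosh et al. (2022) extend the objective to subsets in the fixed-confidence setting, but their algorithm observes the entire vector in each round. Liu and Bubeck (2014) look for mutually correlated arms, which is a different objective.

The closest work in technique is Baharav et al. (2022). They estimate $\|\mu\|_2^2$ for $\mu\in\mathbb R^K$ to accuracy $\epsilon$ from $O(\|\mu\|_1^2\epsilon^{-2}\log(1/\delta)+K^{3/2}\epsilon^{-1}\log(K/\delta))$ noisy coordinate samples. We borrow their idea of sampling in proportion to a pilot estimate and removing the second-order bias. Our estimator handles unknown, unequal variances, and its second term is $K\epsilon^{-1}\log(1/\delta)$ at high confidence. That saving of $\sqrt K$ is needed to match the lower bound.

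Our elimination rules descend from Even-Dar et al. (2006) and Karnin et al. (2013). Variance-proportional allocation appears in Lalitha et al. (2023), and halving a sum of known variances in Zhou and Tian (2022). Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones, but their exponent loses a factor logarithmic in $n$, where ours loses $\log K$.

Section 2 sets up the model and Section 3 describes the estimator. Sections 4 and 5 treat known and unknown complexity. Section 6 contains the lower bounds, Section 7 the proofs, and Section 8 concluding remarks.

## 2 Model

There are $K\ge3$ zero-mean arms $X_1,\dots,X_K$ with covariance matrix $\Sigma$, variances $\sigma_j^2>0$ and correlation matrix $R=(\rho_{ij})$. We assume
$$\mathbb E e^{tX_j}\le e^{\kappa^2\sigma_j^2t^2/2}\quad\text{for all } t\in\mathbb R \text{ and all } j.$$
Gaussian arms have $\kappa=1$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

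> **Protocol.** In each of at most $n$ rounds, the learner chooses a pair $\{i,j\}$ based on the past and observes an independent copy of $(X_i,X_j)$. It then outputs an arm $\hat A_n$.

Write $\mathcal E_i=T-V_i$, where
$$V_i=\sum_{j=1}^K\sigma_j^2\rho_{ij}^2=\|\Sigma e_i\|_2^2/\sigma_i^2$$
is the variance explained by arm $i$. Note that $\sigma_i^2\le V_i\le L_i\le T$ and $L_i^2\le TV_i$.

The best arm $i^*$ maximizes $V_i$ and is assumed unique. For $i\neq i^*$ put $\Delta_i=V_{i^*}-V_i$, and put $\Delta_{i^*}=\Delta=\min_{i\ne i^*}\Delta_i$. The ordered gaps are $\Delta_{(1)}\le\dots\le\Delta_{(K)}$. The classical complexities (Audibert et al., 2010) are $H_2=\max_i i/\Delta_{(i)}^2$ and $\overline H=\sum_i\Delta_i^{-2}$.

With $\phi_i(x)=L_i^2/x^2+T/x$, define
$$\mathcal H=\sum_i\phi_i(\Delta_i),\qquad \mathcal H_2=\max_{x>0}\sum_{i:\Delta_i\le x}\phi_i(x),\qquad G=T\max_i\frac{i}{\Delta_{(i)}}.$$
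These are unchanged when $\Sigma$ is multiplied by a scalar. Section 7.1 shows that
$$K\le G\le\mathcal H_2\le\mathcal H\le 2T^2\overline H,\qquad \mathcal H_2\le2T^2H_2,\qquad G^2\le KT^2H_2. \tag{2}$$

For example, take unit variances. If all correlations are of constant order, then $\mathcal H\asymp K^2\overline H$. If the rows of $R$ have bounded $\ell_1$ norm, then $\mathcal H\asymp\overline H+K\sum_i\Delta_i^{-1}$, which is of order $\overline H$ when the gaps are at most $1/K$.

## 3 MSE Estimation

Since $T$ is common to all arms, it suffices to estimate $V_i$. Our algorithms begin by observing each arm several times and computing the mean of its squares, $s_j^2$. Let $S=\sum_js_j^2$. We only need the event
$$\sigma_j^2/2\le s_j^2\le2\sigma_j^2\quad\text{for all }j. \tag{3}$$

Fix an arm $i$. A *sample of $Y_j$* is the value $X_iX_j/s_i$ from a new pull of $\{i,j\}$, or of any pair containing $i$ if $j=i$. Its mean is $\mu_j=\Sigma_{ij}/s_i$.

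> **Estimator of $V_i$, with sizes $N_i\ge N\ge K$.**
>
> 1. *Pilot.* For each $j$, form two independent averages $a_j,a_j'$, each of $m_j=\lceil Ns_j^2/S\rceil$ samples of $Y_j$. Let $b_j$ be $a_j'$ clipped to $[-2s_j,2s_j]$. Put $g_j=a_j+b_j$ and $w_i=S/K+\sum_js_j|g_j|$.
> 2. *Refinement.* Let $z_j$ be the average of $\lceil N_is_j|g_j|/w_i\rceil$ new samples of $Y_j$, with $z_j=0$ if $g_j=0$. Let $\hat\sigma_i^2$ be the mean of $\lceil N_i\rceil$ new observations of $X_i^2$.
> 3. Return $\hat V_i=(s_i^2/\hat\sigma_i^2)\sum_j(g_jz_j-a_jb_j)$.

The size $N_i$ may depend on all data seen before step 2, including the pilots of other arms. The estimator uses at most $4N+4N_i$ pulls. If some $s_j$ or $\hat\sigma_i$ is zero, our algorithms stop and output an arbitrary arm.

Put $\ell_i=L_i+T/K$.

**Proposition 1 (MSE concentration).** *Assume (3), let $1\le u\le cN$, and put $\eta=T\sqrt{(K+u)/N}$. With probability at least $1-Ce^{-u}$,*
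$$\ell_i/2-C\eta\le w_i\le4\ell_i+C\eta, \tag{4}$$
$$|\hat V_i-V_i|\le C\Big(w_i\sqrt{u/N_i}+\eta\sqrt{u/N}\Big). \tag{5}$$

*Proof.* See Section 7.2.

## 4 Gap Halving

Let $B_r$ be the set of active arms in phase $r$, with $B_1=\{1,\dots,K\}$, and let $\epsilon_r=2^{-r}S$. The *gap halving rule* is
$$B_{r+1}=\Big\{i\in B_r:\ \hat V_i\ge\max_{k\in B_r}\hat V_k-\epsilon_r\Big\}. \tag{6}$$

Given a parameter $U$, compute each $s_j^2$ from $\lceil U\rceil$ observations. In phase $r$, estimate $V_i$ afresh for each $i\in B_r$ with
$$N=2^rU,\qquad N_i=N+Uw_i^2/\epsilon_r^2,$$
and apply (6). Stop when one arm remains. If the budget runs out first, output any arm.

**Theorem 1.** *There is a constant $c_1=c_1(\kappa)>0$ such that, if $h\ge\mathcal H$ and $n\ge CKh$, gap halving with $U=c_1n/h$ satisfies*
$$\mathbb P(\hat A_n\ne i^*)\le CK\log h\,\exp(-cn/h).$$

*Proof.* See Section 7.3.

Without $h$, we could give every phase the same budget, but the number of phases grows as the gaps shrink. The next algorithm needs only $O(\log K)$ phases.

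## 5 Two-Stage Halving

After $O(\log K)$ phases of gap halving, the surviving arms have very small gaps. The pilots are then accurate enough to determine each $\ell_i$ up to a constant factor. From that point on, we halve the total estimation cost instead of the gap.

> **Two-stage halving.** Let $r_0=\lceil3\log_2K\rceil$ and $M=\lfloor n/(24r_0+1)\rfloor$. Compute each $s_j^2$ from $\lfloor M/K\rfloor$ observations. For $r=1,\dots,2r_0$, as long as $|B_r|>1$:
>
> 1. Run new pilots for all $i\in B_r$ with $N=M/|B_r|$. Complete the estimates with $N_i=N+Mw_i^2/\sum_{k\in B_r}w_k^2$.
> 2. If $r\le r_0$, apply (6).
> 3. If $r=r_0+1$, define weights $\omega_i=\min(w_i,S)^2$, which stay fixed from now on.
> 4. If $r>r_0$, rank $B_r$ by decreasing $\hat V_i$. Keep the longest initial segment carrying at most half the weight of $B_r$. If that segment is empty, keep the top arm.
>
> Output the remaining arm.

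Suppose $n\ge88K^2\log_2K$. Then $M\ge K^2$, so $N\ge K$. Each phase uses at most $12M$ pulls, so the budget is respected. Every weight lies in $[S^2/K^2,S^2]$, so $r_0$ halvings leave a single arm.

**Theorem 2.** *For $n\ge88K^2\log_2K$, two-stage halving satisfies*
$$\mathbb P(\hat A_n\ne i^*)\le CK\log K\,\exp\Big(-c\min\Big\{\frac{n}{\mathcal H_2\log K},\ \frac{n^2}{KG^2\log^2K}\Big\}\Big).$$

*Proof.* See Section 7.4.

The first term is the minimum whenever $n\ge KG\log K$. By (2) and $n\ge K^2\log K$, both terms are at least $n/(2T^2H_2\log K)$. This gives the following bound.

**Corollary 1.** *For $n\ge88K^2\log_2K$, two-stage halving satisfies*
$$\mathbb P(\hat A_n\ne i^*)\le CK\log K\,\exp\Big(-\frac{cn}{T^2H_2\log K}\Big).$$

In the setting of (1) we have $T\le K$. So $K^6/l^2$ is replaced by $K^2$, with no lower bound on the variances. The condition on $n$ costs nothing in this comparison, because (1) is vacuous until $n$ is at least of order $K^5$.

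## 6 Lower Bounds

All instances in this section are Gaussian. We write $\operatorname{err}(\Sigma)$ for an algorithm's probability of error on $\Sigma$. The algorithm is arbitrary and may know the family of instances under consideration.

### Problem transformations

Fix $\lambda\in(0,1]$ and put $\alpha=10/\lambda$. For an arm $i$ and a real $t$, define $\Sigma^{i,t}$ by the replacements
$$\rho_{ij}\to\rho_{ij}+t\operatorname{sgn}(\rho_{ij})\quad(j\ne i),\qquad \sigma_i^2\to(1+\alpha t)\sigma_i^2,$$
with $\operatorname{sgn}(0)=1$. Only pairs containing $i$ are affected, each at a KL cost of order $t^2$. For $t>0$, arm $i$ gains at least $tL_i+t^2T$ on every other arm. A gain of $x$ therefore costs about $1/\phi_i(x)$ per pull, which accounts for both terms of $\phi_i$.

### Main results

**Theorem 3.** *Let $\Sigma$ satisfy at least one of the following:*

*(a) $R\succeq\lambda I$ and $\mathcal H(\Sigma)\ge(240K/\lambda)^2$;*

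*(b) the condition number of $\Sigma$ is at most $1/\lambda$.*

*For every $n$ and every algorithm with $\operatorname{err}(\Sigma)\le1/2$, there is an instance $\Sigma'$ that agrees with $\Sigma$ outside at most $C_\lambda$ rows and the corresponding columns, and satisfies*
$$\mathcal H(\Sigma')\le C_\lambda\mathcal H(\Sigma),\qquad \operatorname{err}(\Sigma')\ge\tfrac14\exp\big(-C_\lambda n/\mathcal H(\Sigma)\big).$$
*Here $C_\lambda$ depends only on $\lambda$.*

*Proof.* See Section 7.5.

Consider the instances that differ from $\Sigma$ in at most $C_\lambda$ rows and columns and have complexity at most $C_\lambda\mathcal H(\Sigma)$. By Theorems 1 and 3, the minimax error over this neighborhood is $\exp(-\Theta_\lambda(n/\mathcal H(\Sigma)))$ for all large $n$.

The next result adapts the argument of Carpentier and Locatelli (2016) to a one-factor model.

**Theorem 4.** *For every $K\ge3$ and $\theta\in(0,1/8]$, there are $K$ instances with unit variances, $R\succeq I/2$ and gaps in $[\theta/12,\theta K]$, with the following property. For every $n$ and every algorithm, one of them satisfies*
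$$\operatorname{err}(\Sigma)\ge\tfrac14\exp\Big(-\frac{Cn}{K^2\,\overline H(\Sigma)\log K}\Big).$$

*Proof.* See Section 7.6.

Here $H_2\le\overline H$ and $\mathcal H_2\le2K^2\overline H$. So the exponent in Corollary 1 and the first term in Theorem 2 cannot be improved by more than a constant factor uniformly over instances.

**Theorem 5.** *Let $K$ be sufficiently large, $K^{-1/4}\le p\le1/2$ and $n\le cK^{5/2}$. Every algorithm has $\operatorname{err}(\Sigma)\ge1/3$ on some instance with $\mathcal H\le CpK^{5/2}$ and $G\le CK^2/\sqrt p$.*

*Proof.* See Section 7.7.

Take $p=(\log K)^{-3}$ and $n=\lfloor cK^{5/2}\rfloor$. It follows that no algorithm satisfies Theorem 2 with its second term deleted, or with $KG^2$ replaced by $K^{1-\varepsilon}G^2$ for a fixed $\varepsilon>0$. Either change would make the bound tend to zero on these instances.

## 7 Proofs

### 7.1 Problem complexities

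All gaps are at most $T$. This gives $G\ge K$, and $\phi_i(x)\le2T^2/x^2$ whenever $x$ is a gap. Each $\phi_i$ is decreasing, so $\mathcal H_2\le\mathcal H$ and the maximum defining $\mathcal H_2$ is attained at a gap. Taking $x=\Delta_{(i)}$ gives $G\le\mathcal H_2$. Finally, $i^2\le Ki$ gives the bound on $G^2$. This proves (2).

**Lemma 1.** *If $\Delta_i\le x$, then $\ell_i^2\le8x^2\phi_i(x)$. If all arms in a set $B$ have gaps at most $x$, then*
$$\sum_{i\in B}\ell_i^2\le8x^2\mathcal H_2,\qquad T|B|\le xG.$$

*Proof.* We have
$$T/K\le\max_j\sigma_j^2\le V_{i^*}\le L_i+\min(x,T)\le L_i+\sqrt{xT}.$$
Hence $\ell_i^2\le8L_i^2+2xT$. The other claims follow from the definitions. ∎

### 7.2 Proof of Proposition 1

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). If the $Z_k$ are independent and centered, with sub-exponential norms at most $\nu_k$, then with probability at least $1-2e^{-u}$,
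$$\Big|\sum_kZ_k\Big|\le C\Big(\sqrt{u\textstyle\sum_k\nu_k^2}+u\max_k\nu_k\Big). \tag{7}$$
A product of two sub-Gaussian variables is sub-exponential, whether or not they are independent (ibid., Lemma 2.7.7). So under (3), $Y_j-\mu_j$ has sub-exponential norm at most $Cs_j$. Moreover,
$$|\mu_j|\le2s_j,\qquad \frac{L_i}2\le\sum_js_j|\mu_j|\le2L_i,\qquad \frac{s_j^2}{m_j}\le\frac SN,\qquad \frac T2\le S\le2T.$$
Each bound below fails with probability at most $Ce^{-u}$.

*Pilot.* Clipping gives $|b_j-\mu_j|\le\min(|a_j'-\mu_j|,4s_j)$. By (7), $\mathbb P(|b_j-\mu_j|>ts_j)\le2e^{-cm_jt^2}$ for $t\le4$, and this probability is zero for $t>4$. Thus the independent variables $(b_j-\mu_j)^2$ have sub-exponential norms, and means, at most $CS/N$. Applying (7) again,
$$\|b-\mu\|_2^2\le C(S/N)(K+u). \tag{8}$$
By Cauchy–Schwarz, $\sum_js_j|b_j-\mu_j|\le C\eta$.

For fixed signs $\xi_j$, the sum $\sum_j\xi_js_j(a_j-\mu_j)$ has $\max\nu_k\le CS/N$ and $\sum\nu_k^2\le CS^2/N$. Apply (7) with $K+u$ in place of $u$, and take a union bound over the $2^K$ sign vectors. Since $K+u\le2N$, this gives $\sum_js_j|a_j-\mu_j|\le C\eta$. Therefore $\sum_js_j|g_j|$ is within $C\eta$ of $2\sum_js_j|\mu_j|$, which proves (4).

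*Refinement.* Put $\hat Q=\sum_j(g_jz_j-a_jb_j)$. Then
$$\hat Q-\|\mu\|_2^2=\sum_jg_j(z_j-\mu_j)-\sum_j(a_j-\mu_j)(b_j-\mu_j).$$
Condition on all data before step 2. The first sum has
$$\max\nu_k\le Cw_i/N_i,\qquad \sum\nu_k^2\le C\sum_js_j|g_j|\,w_i/N_i\le Cw_i^2/N_i.$$
Since $u\le N_i$, its absolute value is at most $Cw_i\sqrt{u/N_i}$.

For the second sum, condition on $b$ alone. The vector $a$ is unbiased and independent of $b$, so (7) applies with
$$\max\nu_k\le CS/N,\qquad \sum\nu_k^2\le C(S/N)\|b-\mu\|_2^2.$$
By (8), its absolute value is at most $C(S/N)\sqrt{u(K+u)}\le C\eta\sqrt{u/N}$.

*Normalization.* By (7) and $u\le cN$, we have $|\hat\sigma_i^2/\sigma_i^2-1|\le C\sqrt{u/N_i}\le1/2$. Since $V_i=\|\mu\|_2^2s_i^2/\sigma_i^2$,
$$|\hat V_i-V_i|\le4\big|\hat Q-\|\mu\|_2^2\big|+CV_i\sqrt{u/N_i}.$$
Finally, $V_i\le\ell_i\le2w_i+C\eta$ by (4). This proves (5). ∎

### 7.3 Proof of Theorem 1

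Call $B_r$ *good* if it contains $i^*$ and all its other arms have gaps at most $4\epsilon_r$. If a good set has at least two arms, then $\Delta_{i^*}\le4\epsilon_r$ too.

**Lemma 2.** *Under (3), $B_1$ is good. If $B_r$ is good and $|\hat V_i-V_i|\le\epsilon_r/2$ on $B_r$, then the set $B_{r+1}$ in (6) is good.*

*Proof.* First, $4\epsilon_1=2S\ge T$. Next, $\max_k\hat V_k\le V_{i^*}+\epsilon_r/2\le\hat V_{i^*}+\epsilon_r$, so $i^*$ is kept. A kept arm has $\hat V_i\ge\hat V_{i^*}-\epsilon_r$, so $V_{i^*}-V_i\le2\epsilon_r=4\epsilon_{r+1}$. ∎

Let $u=c_0U$ for a small constant $c_0\le1$. The assumption on $n$ ensures $u\ge K$. By (7), the event (3) fails with probability at most $2Ke^{-u}$.

Consider the run without a budget limit. Suppose that (3) holds, and that (4) and (5) hold for all estimates in phases $r\le\log_2(8h)$. In such a phase, $\eta\le T\sqrt{2u/N}$ and $N=US/\epsilon_r$. So (5) gives
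$$|\hat V_i-V_i|\le C(\sqrt{c_0}+c_0)\epsilon_r\le\epsilon_r/2.$$
By Lemma 2, the active sets are good. A good set with at least two arms requires $2^r\le8T/\Delta\le8h$. Hence the run ends within these phases and returns $i^*$.

It remains to count pulls. If arm $i$ is estimated in phase $r$, then $x=4\epsilon_r\ge\Delta_i$. Also $N\le8UT/x$ and $\eta^2\le Tx$. By (4) and Lemma 1, the estimate costs at most
$$8N_i\le CU\Big(\frac Tx+\frac{\ell_i^2+\eta^2}{x^2}\Big)\le CU\phi_i(x).$$
Since $\phi_i(2x)\le\phi_i(x)/2$, arm $i$ costs at most $CU\phi_i(\Delta_i)$ over all phases. Including initialization, the total is at most $CU\mathcal H$, which is at most $n$ for small $c_1$. A union bound over arms and phases completes the proof. ∎

### 7.4 Proof of Theorem 2

For a small constant $c_0\le1$, put
$$u=c_0\min\{M/\mathcal H_2,\ M^2/(KG^2)\}.$$
We may assume $u\ge1$, since otherwise the claim is trivial. By (2), $u\le c_0M/K\le c_0N$ in every phase, and
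$$u\mathcal H_2/M\le c_0,\qquad G^2u(K+u)/M^2\le2c_0. \tag{9}$$

With probability at least $1-CKr_0e^{-u}$, the event (3) holds, and (4) and (5) hold for every estimate. We show that $i^*$ is then never discarded.

Consider a phase with active set $B$, where $|B|\ge2$. Here $\eta^2=T^2(K+u)|B|/M$, and the allocation gives $w_i^2/N_i\le\sum_{k\in B}w_k^2/M$. By (4) and (5),
$$\max_{i\in B}|\hat V_i-V_i|\le e_B:=C\Big(\frac uM\sum_{k\in B}(\ell_k^2+\eta^2)\Big)^{1/2}. \tag{10}$$

*First stage.* Let $r\le r_0$, suppose $B=B_r$ is good, and put $x=4\epsilon_r$. Lemma 1 and (9) give
$$e_B^2\le Cx^2\Big(\frac{u\mathcal H_2}M+\frac{G^2u(K+u)}{M^2}\Big)\le Cc_0x^2.$$
For small $c_0$, this yields $e_B\le\epsilon_r/2$. By Lemma 2 and induction, either the algorithm has already returned $i^*$, or $B_{r_0+1}$ is good and has at least two arms.

*Second stage.* All gaps in $B_{r_0+1}$ are at most $x=4T/K^3$. So $T|B|\le xG$ in every later phase. Since $u\ge1$, we have $K+u\le\sqrt{K+1}\sqrt{u(K+u)}$, and (9) gives
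$$\eta^2\le Tx\,\frac{G(K+u)}M\le\frac{4T^2}{K^3}\sqrt{2c_0(K+1)}\le\frac{T^2}{K^2}$$
for small $c_0$.

Thus $\eta\le\ell_i$. Also $w_i\ge S/K\ge\eta/2$, so (4) gives $c\ell_i\le w_i\le C\ell_i$. Because $\ell_i\le2T\le4S$, the fixed weights satisfy
$$c\ell_i^2\le\omega_i\le C\ell_i^2.$$
Furthermore, (9) and (10) give $e_B^2\le Cc_0\sum_{k\in B}\ell_k^2/\mathcal H_2$.

Suppose $i^*$ is discarded from $B$. Let $P$ be the initial segment of the ranking that ends at $i^*$. Then $|P|\ge2$, and $P$ carries more than half the weight of $B$. Every arm ranked above $i^*$ has gap at most $2e_B$, so $\Delta_{i^*}\le2e_B$ as well. By Lemma 1,
$$\sum_{k\in B}\ell_k^2\le C\sum_{k\in P}\ell_k^2\le Ce_B^2\mathcal H_2\le Cc_0\sum_{k\in B}\ell_k^2.$$
The constant $C$ does not depend on $c_0$, so this is a contradiction for small $c_0$. Since $M\asymp n/\log K$, the theorem follows. ∎

### 7.5 Proof of Theorem 3

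**Change of measure.** For a pair $e$, let $n_e$ be its expected number of pulls under $\Sigma$, and let $\nu_e,\nu_e'$ be its laws under $\Sigma,\Sigma'$. Lemma 1 of Kaufmann et al. (2016), with pairs as actions, states that
$$D:=\sum_en_e\,\mathrm{KL}(\nu_e\|\nu_e')\ge\mathrm{kl}\big(\mathbb P_\Sigma(E),\mathbb P_{\Sigma'}(E)\big)$$
for every event $E$ determined by the run. Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

Take $E$ to be the event that the output is the best arm of $\Sigma$. If $\operatorname{err}(\Sigma)\le1/2$ and $\Sigma'$ has a different best arm, then
$$\operatorname{err}(\Sigma')\ge\tfrac14e^{-2D}. \tag{11}$$

For positive definite $A,A'$, the symmetrized divergence between $\mathcal N(0,A)$ and $\mathcal N(0,A')$ equals $\frac12\operatorname{tr}[A'^{-1}(A-A')A^{-1}(A-A')]$. Hence
$$\mathrm{KL}\big(\mathcal N(0,A)\|\mathcal N(0,A')\big)\le\frac{\|A-A'\|_F^2}{2\lambda_{\min}(A)\lambda_{\min}(A')}. \tag{12}$$

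**Lemma 3.** *Suppose $R\succeq0.9\lambda I$ and $|t|\sqrt K\le\lambda/20$. Use primes for $\Sigma^{i,t}$. Then $R'\succeq R-(\lambda/20)I$, and for each $k\neq i$,*
$$(V_i'-V_k')-(V_i-V_k)=t\beta_k+t^2T\quad\text{for some }\beta_k\ge L_i.$$
*Moreover, $T'\le\frac32T$, $L_i'\le\frac32(L_i+|t|T)$ and $L_k'\le\frac32(L_k+|t|\sigma_i^2)$.*

*Proof.* The matrix $R'-R$ has operator norm $|t|\sqrt{K-1}$, which gives the first claim. In particular, $1-\rho_{ik}'^2\ge1-|\rho_{ik}'|\ge\lambda/2$. Now
$$V_i-V_k=\sum_{j\ne i}\sigma_j^2(\rho_{ij}^2-\rho_{kj}^2)+\sigma_i^2(1-\rho_{ik}^2),$$
and $\rho_{ij}'^2-\rho_{ij}^2=2t|\rho_{ij}|+t^2$ for $j\ne i$. So the identity holds with
$$\beta_k=2(L_i-\sigma_i^2)+\sigma_i^2\big[\alpha(1-\rho_{ik}'^2)-2|\rho_{ik}|-2t\big].$$
The bracket is at least $5-2-1=2$, so $\beta_k\ge L_i$. The last three bounds follow from $|\alpha t|\le1/2$. ∎

**Case (a).** Label the best arm $1$. Put $h=\mathcal H(\Sigma)$ and $h'=\sum_{k\ge2}\phi_k(\Delta_k)$, and note that $T/\Delta\le h'$.

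*Step 1: an intermediate matrix.* We construct $\Gamma=\Sigma^{1,-s}$ with $0\le s\le\sqrt{18/h}$, and a level $v$. The numbers $d_k=v-V_k(\Gamma)$ will satisfy $d_1\ge0$, together with
$$d_k>0,\quad d_1+d_k\ge\Delta\quad(k\ge2),\qquad \frac h{18}\le\sum_{k\ge2}\phi_k^\Gamma(d_k)\le h,\qquad \phi_1^\Gamma(\Delta)\le4h. \tag{13}$$

If $L_1^2/\Delta^2\le16h'$, then $h\le18h'$, and we take $s=0$ and $v=V_1$.

Otherwise, take $s=4\Delta/L_1$. In this case $h\le\frac98L_1^2/\Delta^2$, so $s^2\le18/h$ and Lemma 3 applies. Also $L_1^2>16T\Delta$, so $sT\le L_1/4$. By Lemma 3, arm 1 loses at least $sL_1-s^2T\ge3\Delta$ on every other arm. It therefore trails the former runner-up by at least $2\Delta$.

Choose $v>\max_{k\ge2}V_k(\Gamma)$ so that the sum in (13) equals $h$. This is possible because the sum decreases continuously from $\infty$ to $0$ as $v$ grows. Then $d_1\ge2\Delta$. The last inequality in (13) follows from $L_1(\Gamma)\le2L_1$ and $T(\Gamma)\le T$.

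*Step 2: promoting an arm.* In this step, unprimed quantities other than $h$ and $\Delta$ refer to $\Gamma$. Let $n_k$ be the expected number of pulls, under $\Sigma$, of pairs containing $k$. Then $\sum_kn_k\le2n$.

The arms $k\ge2$ with $\phi_k(d_k)\ge h/(36K)$ contribute at least $h/36$ to the sum in (13). So there is an arm $i\ge2$ for which $\gamma=\phi_i(d_i)$ satisfies
$$\gamma\ge h/(36K),\qquad n_i/\gamma\le72n/h.$$
Put $t=2/\sqrt\gamma$ and $\Sigma'=\Gamma^{i,t}$. Since $t\sqrt K\le12K/\sqrt h\le\lambda/20$, Lemma 3 applies.

Let $g=tL_i+t^2T$ and $y=L_i/(d_i\sqrt\gamma)\in[0,1]$. Then $g/d_i=2y+4(1-y^2)\ge2$. For all $k\ne i$,
$$V_i'-V_k'\ge d_k-d_i+g\ge d_k+g/2.$$
So $i$ is the unique best arm of $\Sigma'$, and every gap of $\Sigma'$ is at least $g/2$. In addition, $\Delta_k'\ge d_k$ for $k\notin\{1,i\}$, and $\Delta_1'\ge d_1+d_i\ge\Delta$.

Using Lemma 3 and $t\sigma_i^2\le g$, we obtain
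$$\phi_k'(\Delta_k')\le\tfrac92\big(\phi_k(d_k)+4\big)\quad(k\notin\{1,i\}),\qquad \phi_1'(\Delta_1')\le\tfrac92\big(\phi_1(\Delta)+4\big).$$
For arm $i$, we have $L_i'\le3g/(2t)$ and $T/g\le t^{-2}$, so $\phi_i'(\Delta_i')\le12/t^2=3\gamma$. Summing and using (13),
$$\mathcal H(\Sigma')\le\tfrac92(5h+4K)\le41h.$$

*Step 3: the divergence.* For a pair $e$, put $\tau_e=s\mathbf 1\{1\in e\}+t\mathbf 1\{i\in e\}$. Divide both coordinates by their standard deviations under $\Sigma$, which does not change the divergence. The two covariance blocks then differ entrywise by at most $C\alpha\tau_e$. Their smallest eigenvalues are at least $\lambda$ and $\lambda/4$. By (12),
$$D\le C\lambda^{-4}(ns^2+n_it^2)\le C\lambda^{-4}n/h.$$
Only rows and columns $1$ and $i$ have changed, so (11) proves case (a).

**Case (b).** Rescale so that $\lambda I\preceq\Sigma\preceq I$, and label the best arm $1$. Then $R\succeq\lambda I$, every $V_k\le1$, and $T\ge\lambda K$. By case (a), we may assume
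$$\lambda K^2\le\mathcal H(\Sigma)<(240K/\lambda)^2.$$

Let $q=\lceil1600/\lambda^3\rceil$. If $K\le q+1$, obtain $\Sigma'$ by exchanging arms 1 and 2. This preserves $\mathcal H$, which is at most $C_\lambda$, and (12) gives $D\le C_\lambda n$. The claim follows from (11).

Now let $K>q+1$. By averaging, some set $J\subseteq\{2,\dots,K\}$ of size $q+1$ satisfies $\sum_{e\subseteq J}n_e\le C_\lambda n/K^2$. Fix $i\in J$, and put
$$\beta=\frac8{\lambda\sqrt q}\le\frac{\sqrt\lambda}5,\qquad z=e_i+\beta\mathbf 1_{J\setminus\{i\}},\qquad \Sigma'=\Sigma+\frac\lambda2\big(zz^\top-\operatorname{diag}(z_j^2)\big).$$
Then $\Sigma'\succeq\lambda I/2$, the variances are unchanged, and only pairs inside $J$ are affected. By (12), $D\le C_\lambda n/K^2$.

Row $i$ of $\Sigma'-\Sigma$ has Euclidean norm $4$. Every other row has norm at most $\frac\lambda2\beta\|z\|_2\le\sqrt\lambda$. Since $\sqrt{V_k'}=\|\Sigma'e_k\|_2/\sigma_k$ and $\sqrt\lambda\le\sigma_k\le1$, the triangle inequality gives
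$$9\le V_i'\le25/\lambda,\qquad V_k'\le4\quad(k\ne i).$$
So $i$ is best and all gaps are at least 5. Using $L_k'^2\le TV_k'$, we get $\mathcal H(\Sigma')\le2K^2/\lambda\le2\mathcal H(\Sigma)/\lambda^2$. Now apply (11). ∎

### 7.6 Proof of Theorem 4

For $x\in[1/4,1/2]^K$, take unit variances and $\rho_{jk}=\sqrt{x_jx_k}$ for $j\ne k$. Then $R\succeq I/2$, and
$$V_m-V_k=(x_m-x_k)\sum_{j\ne m,k}x_j,$$
where the sum lies in $[K/12,K/2]$.

Let $d_k=\theta(k-1)/K$. Problem 1 has $x_k=3/8-d_k$ for all $k$. Problem $m\ge2$ changes only $x_m$, to $3/8+d_m$. In problem $m$, arm $m$ is best, and for $k\ne m$,
$$\theta(m+k-2)/12\le\Delta_k\le\theta K.$$
For $m\ge2$, its complexity therefore satisfies
$$\overline H_m\le\frac C{\theta^2}\sum_{j\ge m-1}j^{-2}\le\frac C{\theta^2(m-1)}.$$

If the error on problem 1 exceeds $1/2$, we are done. Otherwise, let $n_m$ be the expected number of pulls of pairs containing $m$ under problem 1. We have $\sum_mn_m\le2n$ and $\sum_{m=2}^K1/(m-1)\ge\log K$. So some $m\ge2$ satisfies $n_m(m-1)\le2n/\log K$.

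Passing to problem $m$ changes only the correlations of arm $m$, each by at most $2d_m$. By (12),
$$D\le16n_md_m^2\le\frac{32n\theta^2(m-1)}{K^2\log K}\le\frac{Cn}{K^2\overline H_m\log K}.$$
The result follows from (11). ∎

### 7.7 Proof of Theorem 5

The idea is to make the learner count weak correlations. It follows the coin-mixture lower bound of Lee and Valiant (2021), and we give a direct proof.

*Instances.* Put $q=K-2$ and $a=K^{-3/4}$. Take
$$\sigma_1^2=1,\qquad \sigma_2^2=1+\tfrac{a^2}2\big(pq+5\sqrt{pq}\big),\qquad \sigma_j^2=\tfrac12\quad(j\ge3).$$
For $\xi\in\{0,1\}^q$, indexed by $j\ge3$, set $\rho_{1j}=a\xi_j$ and let all other pairs be uncorrelated. The matrix is positive definite because $a\sqrt q<1$. With $Z=\sum_j\xi_j$, we have $V_1=1+a^2Z/2$, $V_2=\sigma_2^2$, and $V_j\le\frac12+a^2$ for $j\ge3$.

Under $Q_0$, let the $\xi_j$ be i.i.d. Bernoulli$(p)$. Under $Q_1$, let them be i.i.d. Bernoulli$(p')$, where $p'=p+10\sqrt{p/q}$. For large $K$, we have $p'-p\le\min(p,1/4)$.

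Call $\xi$ *typical* for a prior if $Z$ is within $4\sqrt{pq}$ of its mean. By Chebyshev's inequality, this fails with probability at most $1/16$ under $Q_0$ and $1/8$ under $Q_1$. For typical $\xi$, the best arm is 2 under $Q_0$ and 1 under $Q_1$. In both cases $\Delta\ge c\sqrt p/K$, and arms $j\ge3$ have gaps at least $1/3$. Also $L_1\le1+2pK^{1/4}$, the other $L_j$ are at most 2, and $T\le K$. Using $p\ge K^{-1/4}$,
$$\mathcal H\le C\big(K^2/p+pK^{5/2}\big)\le CpK^{5/2},\qquad G\le CK^2/\sqrt p.$$

*Indistinguishability.* Let $P_0,P_1$ be the laws of the whole run under the two priors. The bit $\xi_j$ affects only the pair $\{1,j\}$. Let $\Lambda_j$ be the likelihood ratio of $\xi_j=1$ to $\xi_j=0$ on that pair's observations. The likelihood of the run factorizes over $j$, so
$$\frac{dP_1}{dP_0}=\prod_j(1+y_j),\qquad y_j=(p'-p)\frac{\Lambda_j-1}{1-p+p\Lambda_j}\ge-\frac12.$$

Let $f_0,f_1$ be the densities of the run under $Q_0$ given $\xi_j=0$ and $\xi_j=1$. Then $\Lambda_j=f_1/f_0$, and $P_0$ has density $(1-p)f_0+pf_1$. Hence $\mathbb E_0y_j=0$, and
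$$\mathbb E_0y_j^2\le\frac{(p'-p)^2}p\int\frac{(f_1-f_0)^2}{f_0+f_1}\le\frac{200}q\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\frac{200}q\,\mathrm{KL}(f_0\|f_1).$$
Let $N_{1j}$ count the pulls of $\{1,j\}$. The chain rule and (12) give
$$\mathrm{KL}(f_0\|f_1)\le2a^2\,\mathbb E_0[N_{1j}\mid\xi_j=0]\le4a^2\,\mathbb E_0N_{1j}.$$
Since $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,
$$\mathrm{KL}(P_0\|P_1)\le800a^2n/q\le1/32$$
when $n\le cK^{5/2}$.

Pinsker's inequality now gives $P_0(\hat A_n\ne2)+P_1(\hat A_n\ne1)\ge7/8$. Removing the atypical instances leaves at least $11/16>2/3$. So the error is at least $1/3$ on some typical instance. ∎

## 8 Conclusions

The error exponent of a correlated bandit depends on the gaps, the total variance, and the weighted $\ell_1$ norms of the rows of the correlation matrix. Under the hypotheses of Theorem 3, these quantities determine the local minimax exponent up to constants. Adapting to them costs a factor of order $\log K$, which is necessary in the worst case.

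The upper bounds hold for all sub-Gaussian instances in our model, but we do not claim that $\mathcal H$ is optimal for all of them. Theorem 3 excludes nearly singular correlation matrices, as well as ill-conditioned instances with $\mathcal H$ below a constant times $K^2$. Also, Theorem 5 establishes the budget threshold only on one family and up to logarithmic factors. Its exact form at each instance remains open.

## References

- J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
- T. Z. Baharav, G. Cheng, M. Pilanci and D. Tse. Approximate function evaluation via multi-armed bandits. AISTATS, 2022.
- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- V. P. Boda and Prashanth L. A. Correlated bandits or: How to minimize mean-squared error online. ICML, 2019.
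- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- A. Ghosh, Prashanth L. A., D. Sen and A. Gopalan. Minimum mean-squared error estimation with bandit feedback. arXiv:2203.16810, 2022 (revised version).
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- A. Lalitha, K. Kalantari, Y. Ma, A. Deoras and B. Kveton. Fixed-budget best-arm identification with heterogeneous reward variances. arXiv:2306.07549, 2023.
- J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. SODA, 2021.
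- C.-Y. Liu and S. Bubeck. Most correlated arms identification. COLT, 2014.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Zhou and C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. arXiv:2204.05245, 2022.
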